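\documentclass[10pt,conference,letterpaper]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{question}{Question}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\e}{\varepsilon}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Rzero}{\mathcal{R}^{(0)}_{W}}
\newcommand{\Rzeron}{\mathcal{R}^{(0)}_{W,n}}
\newcommand{\Reps}{\mathcal{R}^{(\e)}_{W}}
\newcommand{\Repsn}{\mathcal{R}^{(\e)}_{W,n}}
\newcommand{\Rtwo}{\mathcal{R}^{(2\e)}_{W}}

\begin{document}

\title{A Short Zero-Error Converse for\\ Random Erasure/Identity Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Levi, Vilenchik, Langberg and Effros bounded the zero-error sum rate, at a fixed block length, of a two-user channel with $q$-bit inputs in which each input pair is declared an erasure independently with probability $\e>0$.
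We give a short proof of their theorem that looks at one channel use at a time.
The same proof shows that, with probability at least $1-2^{-2^q}$ over the channel, the zero-error sum rate is at most $q+\log(8/\e)$ at all block lengths simultaneously.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Once the operations of its internal nodes are fixed, a network with two source/terminal pairs acts as a deterministic interference channel.
This led Levi, Vilenchik, Langberg and Effros \cite{LVLE} to ask how much rate such a channel can lose when \emph{every} pair of messages must be decoded correctly, rather than all but a small fraction of the pairs.

Their test case is the identity map on pairs of $q$-bit symbols, with a random set of input pairs, of density about $\e$, replaced by erasures.
If a small error is tolerated, uncoded transmission has sum rate $2q$.
The main theorem of \cite{LVLE} says that, for a given block length $n\ge2$ and large $q$, zero-error codes typically have sum rate at most about $2q(1-1/n)$.
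This is a loss of a factor of two when $n=2$, but the bound becomes trivial as $n$ grows.

\begin{question}
\label{q:main}
Is there a simple reason for the loss, and does it apply to long codes as well?
\end{question}

\subsection{Our contribution}

We answer both parts affirmatively.
For a typical channel of this kind, any product set of message pairs contains a product set, smaller by a factor of at most $8\cdot 2^q/\e$, on which the next channel output is constant.
After $n$ such steps the surviving message pairs are indistinguishable, so only one survives.
The sum rate is therefore at most $q+\log(8/\e)$, which implies the theorem of \cite{LVLE} in its whole range of parameters.

The proof in \cite{LVLE}, the only earlier one that we know, has four steps.
It extracts a bipartite independent set from a code by counting codewords according to erasure patterns.
It shows that the largest size of such a set is multiplicative over coordinates, and bounds that size for one coordinate by a union bound.
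Finally, it estimates a difference of exponentials in the parameters.
We keep a union bound and replace the other three steps by one count in which the block length does not appear.
The only outside tool is Markov's inequality.

Sections~\ref{sec:model} and~\ref{sec:pre} give the definitions, the theorem of \cite{LVLE}, and the sources of the ideas we use.
The whole proof is in Section~\ref{sec:upper}.
Section~\ref{sec:lower}, on which the proof does not depend, shows that for $\e\le1/2$ and large $q$ our bound is typically within $7$ bits of the truth.
Section~\ref{sec:conc} lists open problems.

\section{Model}
\label{sec:model}

We use the model of \cite{LVLE}.
Logarithms are binary, $[M]=\{1,\dots,M\}$, $Q\ge2$ is an integer, and $q=\log Q$.

\textbf{Channel}: A channel is a function $W=(W_1,W_2)$ on $[Q]^2$.
When the sources send $x$ and $y$, terminal $i$ sees $W_i(x,y)$.
Words of length $n$ are sent coordinate by coordinate through the same function $W$.

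\textbf{Encoding}: Source $i$ has a message in $[M_i]$ and an encoder $E_i:[M_i]\to[Q]^n$.
The sum rate is $\frac1n\log(M_1M_2)$.

\textbf{Decoding}: Terminal $i$ estimates the message of source $i$ as a function of the $n$ symbols it sees.
The error of a code is the fraction of pairs in $[M_1]\times[M_2]$ for which at least one estimate is wrong.

Let $\Repsn$ be the supremum of the sum rates of codes of length $n$ and error at most $\e$, and let $\Reps=\sup_n\Repsn$.
Taking $\e=0$ gives the zero-error sum capacity $\Rzero$.

\section{Preliminaries and previous work}
\label{sec:pre}

Silencing the slower source shows that zero error costs at most a factor of two, up to an additive term that vanishes with $\e$ \cite[Lemma 1]{LVLE}.
Levi et al.\ conjectured that the factor of two is attained, again up to such a term \cite[Statement 1]{LVLE}, and offered their main theorem as evidence.

\subsection{Previous work}

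Dueck \cite{Dueck} found a deterministic multiple access channel whose maximal-error and average-error capacity regions differ, and its two sum capacities differ as well \cite{NEL}.
Handing its output to both terminals already gives an interference channel on which zero error costs some rate.

The strategy of fixing outputs one at a time, while keeping many messages consistent with them, comes from Shannon's converse for zero-error capacity with feedback \cite{Shannon}.
For two codebooks, Holzman and K\"orner \cite{HK} combined an induction on coordinates with an entropy inequality; see also Janzer \cite{Janzer}.
Gu and Shayevitz \cite{GS} use product sets of confusable inputs, which they call dual clique pairs, in an outer bound for two-way channels.

Noorzad, Effros, Langberg and Ho \cite[Lemmas 2 and 4]{NELH} bounded the average-error sum capacity of random channels in which most input pairs are erased.
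They count erasures in product sets and decompose the input distributions into level sets.
The partition in our proof of Proposition~\ref{prop:step} is a counting form of that standard decomposition.
What we add to these ideas is the one-step estimate in Proposition~\ref{prop:step}.

\subsection{Erasure/identity channels}

\begin{definition}[\cite{LVLE}]
An \emph{erasure/identity channel} is specified by a set of \emph{erased} pairs in $[Q]^2$.
It maps each erased pair to $(\phi,\phi)$, where $\phi\notin[Q]$, and every other pair to itself.
Under the distribution $\cW_{Q,\e}$, the pairs are erased independently, each with probability $\e$.
\end{definition}

The channel is drawn once, and the code may depend on it.
The result to be proved is the following.

\begin{theorem}[{\cite[Theorem 1]{LVLE}}]
\label{the:LVLE}
Let $n\ge2$ be an integer, $0<\e\le1$ and $\gamma>0$.
Suppose that $Q=2^q$ and $q\ge\max\{\log n,\frac4\gamma\log\frac3\e\}$.
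If $W$ is drawn from $\cW_{Q,\e}$, then with probability at least $3/4$,
\[
\Rzeron\le 2q\left(1-\frac1n\right)(1+\gamma).
\]
For $n=2$ this reads $\mathcal{R}^{(0)}_{W,2}\le q(1+\gamma)$.
\end{theorem}

The statement in \cite{LVLE} also allows $\e=0$, but then no finite $q$ meets the hypothesis.

\section{An upper bound for all block lengths}
\label{sec:upper}

\begin{theorem}
\label{the:upper}
Let $Q\ge2$ and $0<\e\le1$.
If $W$ is drawn from $\cW_{Q,\e}$, then with probability at least $1-2^{-Q}$,
\[
\Rzero\le q+\log\frac8\e .
\]
\end{theorem}

Theorem~\ref{the:LVLE} follows at once.
Indeed, $1-2^{-Q}\ge3/4$, and its hypotheses give $\log\frac8\e\le4\log\frac3\e\le\gamma q$ and $2(1-\frac1n)\ge1$.

Theorem~\ref{the:upper} rests on two propositions, both about a single use of the channel.
A \emph{rectangle} is a Cartesian product of two sets.
For $S,T\subseteq[Q]$, let $e(S,T)$ be the number of erased pairs in $S\times T$.

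\begin{proposition}
\label{prop:random}
With probability at least $1-2^{-Q}$, a channel drawn from $\cW_{Q,\e}$ satisfies
\begin{equation}
\label{eq:dense}
\frac\e2|S||T|\le e(S,T)+3Q\quad\text{for all }S,T\subseteq[Q].
\end{equation}
\end{proposition}

\begin{proposition}
\label{prop:step}
Let $W$ be an erasure/identity channel satisfying \eqref{eq:dense}.
Let $A,B$ be nonempty finite sets, and let $f:A\to[Q]$ and $g:B\to[Q]$.
Then the output $W(f(a),g(b))$ is constant on some rectangle in $A\times B$ of size at least $\frac{\e}{8Q}|A||B|$.
\end{proposition}

We deduce the theorem first and then prove the propositions.

\begin{proof}[Proof of Theorem~\ref{the:upper}]
By Proposition~\ref{prop:random}, it suffices to treat a channel satisfying \eqref{eq:dense}.
Take a zero-error code of any length $n$, and start with the rectangle $[M_1]\times[M_2]$.
For $t=1,\dots,n$, shrink the current rectangle by Proposition~\ref{prop:step}, taking $f$ and $g$ to be the $t$-th coordinates of $E_1$ and $E_2$.
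The last rectangle contains at least $(\frac{\e}{8Q})^nM_1M_2$ message pairs.
They all give the same $n$ outputs at both terminals, so there is only one of them.
Hence $M_1M_2\le(8Q/\e)^n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:random}]
Fix $S$ and $T$. By independence,
\[
\mathbb{E}\bigl[2^{-e(S,T)}\bigr]=(1-\e/2)^{|S||T|}\le2^{-\e|S||T|/2}.
\]
If $S,T$ violate \eqref{eq:dense}, then $2^{-e(S,T)}$ is more than $2^{3Q}$ times the right-hand side.
By Markov's inequality, this has probability at most $2^{-3Q}$.
Now sum over the $2^{2Q}$ choices of $(S,T)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Let $m$ be the largest size of a rectangle with constant output, and let $N$ be the number of pairs in $A\times B$ with output $(\phi,\phi)$.
These pairs are covered by the $Q$ rectangles
\[
\{a\in A:(f(a),y)\text{ is erased}\}\times g^{-1}(y),\qquad y\in[Q],
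\]
each of which has constant output. So $N\le Qm$.

Let $\alpha=\max_x|f^{-1}(x)|$ and $\beta=\max_y|g^{-1}(y)|$.
The output is constant on each $f^{-1}(x)\times g^{-1}(y)$, so $\alpha\beta\le m$.

Partition $A$ into $A_1,\dots,A_\alpha$, placing the elements of each $f^{-1}(x)$ in different parts, so that $f$ is injective on every part.
Partition $B$ into $B_1,\dots,B_\beta$ in the same way, using $g$.
Summing \eqref{eq:dense} over the $\alpha\beta$ choices $S=f(A_i)$, $T=g(B_j)$ gives
\[
\frac\e2|A||B|\le N+3Q\alpha\beta\le4Qm.\qedhere
\]
\end{proof}

This completes the proofs of Theorems~\ref{the:LVLE} and~\ref{the:upper}.

\section{Tightness and implications}
\label{sec:lower}

\subsection{A lower bound on $\Rzero$}

Simply avoiding the erased pairs comes within an additive constant of Theorem~\ref{the:upper}.

\begin{proposition}
\label{prop:lower}
Let $0<\e\le1/2$ and $Q\ge1/\e$.
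If $W$ is drawn from $\cW_{Q,\e}$, then with probability at least $1-4/Q$,
\[
\Rzero\ge q+\log\frac1\e-4 .
\]
\end{proposition}

\begin{proof}
Let $k=\lfloor\frac1{2\e}\rfloor$, so that $\frac1{4\e}\le k\le Q$.
Let $S$ be the set of $x\in[Q]$ for which $\{x\}\times[k]$ contains no erased pair.
Each $x$ lies in $S$ independently, with probability $(1-\e)^k\ge1-\e k\ge1/2$.
Thus $|S|$ has mean at least $Q/2$ and variance at most $Q/4$.
By Chebyshev's inequality, $|S|\ge Q/4$ with probability at least $1-4/Q$.
The channel is the identity on $S\times[k]$, which is then a zero-error code of length one and size at least $Q/(16\e)$.
\end{proof}

\subsection{Implications for the gap}

\begin{corollary}
\label{cor:gap}
For every $0<\e<1/2$ and $Q\ge2$, some erasure/identity channel on $[Q]^2$ has
\[
\Rtwo\ge2q\qquad\text{and}\qquad\Rzero\le q+\log\frac8\e .
\]
\end{corollary}

\begin{proof}
Draw $W$ from $\cW_{Q,\e}$.
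As noted in \cite{LVLE}, Markov's inequality shows that at most $2\e Q^2$ pairs are erased with probability at least $1/2$.
Uncoded transmission then has sum rate $2q$ and error at most $2\e$.
The event of Theorem~\ref{the:upper} has probability at least $3/4$, so the two events intersect.
\end{proof}

Fixing $\e$ and letting $q$ grow gives channels with $\Rzero\le(\frac12+o(1))\Rtwo$.
So the factor of two conjectured in \cite{LVLE} is correct as a limiting ratio, however small the permitted error.
Corollary~\ref{cor:gap} does not give the additive term vanishing with $\e$ that appears in \cite[Statement 1]{LVLE}.
By Proposition~\ref{prop:lower}, for small $\e$ and large $Q$, a typical channel from $\cW_{Q,\e}$ really does have zero-error sum capacity about $\log(1/\e)$ above $q$.

\section{Conclusion and open problems}
\label{sec:conc}

The theorem of Levi et al.\ follows from a union bound and a count for one channel use, and the resulting bound does not weaken with the block length.
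For fixed $0<\e\le1/2$, the quantity $\Rzero-\log(Q/\e)$ lies in $[-4,3]$ with probability tending to one as $Q\to\infty$.
We do not know whether it converges.
Our argument concerns a fixed channel, so it does not decide whether zero error costs rate in network coding, where the internal operations may be redesigned along with the code.

\end{document}
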